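\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{A short stability and convergence analysis of a difference scheme for time distributed-order and Riesz space fractional diffusion-wave equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Jian, Huang, Gu, Zhao and Zhao stated stability and second-order convergence theorems for an implicit difference scheme for distributed-order diffusion-wave equations. We give a short, self-contained proof based on Parseval's identity, the concavity of the cosine and superposition. It uses no estimates of individual weights, no $M$-matrix theory and no Gronwall inequality. Their stability estimate is obtained for every nonnegative weight function, with smaller constants. Their error estimate is obtained, also with a smaller constant, from the two truncation bounds on which their proof rests. If the weight function is bounded away from zero, the first of these bounds suffices. We prove second-order convergence with no assumption on the truncation error when the weight function is positive and $C^2$, and the zero extension of the solution is uniformly $H^4$ in time and $H^{\beta+2}$ in space, where $\beta$ is the order of the Riesz derivative. Two examples show that the originally stated hypothesis $u\in C^{5,3}$ does not by itself give second order.

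\section{Introduction}

Distributed-order equations describe memory effects that have no single scaling exponent. This paper concerns the diffusion-wave problem
\begin{align}
&\int_1^2\omega(\alpha)\,{}^C_0D_t^{\alpha}u\,d\alpha=K\frac{\partial^{\beta}u}{\partial|x|^{\beta}}+f(x,t),\quad 0<x<L,\ 0\le t\le T,\label{pde}\\
&u(x,0)=u_t(x,0)=0,\qquad u(0,t)=u(L,t)=0,\label{ibc}
\end{align}
where $K>0$, $1<\beta\le2$ and $\omega\ge0$. The Caputo and Riesz derivatives are
\[
{}^C_0D_t^{\alpha}u=\int_0^t\frac{(t-s)^{1-\alpha}}{\Gamma(2-\alpha)}u_{ss}(x,s)\,ds,\qquad
\frac{\partial^{\beta}u}{\partial|x|^{\beta}}=c_\beta\frac{\partial^2}{\partial x^2}\int_0^L|x-y|^{1-\beta}u(y,t)\,dy,
\]
with $c_\beta=-1/(2\cos(\beta\pi/2)\Gamma(2-\beta))$. For integer orders they are the ordinary derivatives.

Tian et al.\ \cite{TZD} introduced the weighted and shifted Gr\"unwald formulas. Wang and Vong \cite{WV} used them in time, and proved that the associated quadratic form is nonnegative by differentiating its symbol and applying the Grenander--Szeg\H{o} theorem. Gao and Sun \cite{GS} applied them to distributed-order wave equations. Jian et al.\ \cite{J} combined this time discretization with the fractional centered difference \cite{O,CD} to solve \eqref{pde}--\eqref{ibc}.

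The main results on that scheme are the stability and convergence theorems \cite[Theorems 3.2 and 3.3]{J}, and we know of no simpler proof than the one given there. It quotes the nonnegativity just mentioned, a lower bound for the tails of the centered difference weights, an eigenvalue bound for $M$-matrices and a norm equivalence. It then passes through a matrix square root, summation by parts, Young's inequality and Gronwall's inequality.

We replace this chain by three observations. First, the concavity of the cosine bounds the temporal quadratic form from below by a form of the same type as the spatial one. Second, one elementary Fourier estimate bounds both forms from below. Third, the memory term does not see constants, so a source that is switched on and then held fixed can be removed by a shift of the unknown. The results are as follows.
\begin{itemize}
\item[(1)] For every $\omega\ge0$ we prove \cite[Theorem 3.2]{J} in full, with smaller constants that stay finite at $\beta=2$ (Theorem \ref{stab}).
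\item[(2)] We prove the estimate of \cite[Theorem 3.3]{J} from the two truncation bounds that its original proof uses. If $\inf\omega>0$, the bound on the time difference of the truncation error is unnecessary. If $\omega$ is positive and $C^2$ and the solution satisfies the regularity condition \eqref{R}, no truncation bound has to be assumed (Theorem \ref{conv}).
\end{itemize}
The hypotheses in (2) need a comment. In \cite[Theorem 3.3]{J} the solution is assumed to be sufficiently smooth and in $C^{5,3}_{x,t}([0,L]\times[0,T])$. If this is read as membership of $C^{5,3}$ only, the statement is false, as Section \ref{ex} shows. We therefore do not prove it in that reading. The fast solvers of \cite{J} are not discussed here.

Several of our tools are borrowed. Lemma \ref{LY} is the method of Li and Yau \cite{LY}, which Wang \cite{W} has used for fractional Laplacians on lattices. Lemma \ref{pos} shortens the argument of \cite[Lemma 3.2]{WV}, whose computation gives the slightly better factor $\cos(\gamma\pi/2)$ in place of our $1-\gamma$. Its use in the error estimate is a discrete analogue of the coercivity of fractional derivatives \cite{ER}. The energy test function is that of \cite{J}, the superposition is Duhamel's principle, and the Fourier treatment of consistency follows \cite{TZD,CD}.

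Section \ref{sch} recalls the scheme and estimates its truncation error. Section \ref{ana} contains the proof of solvability, stability and convergence. The 2D problem is treated in Section \ref{2d}, the two examples are in Section \ref{ex}, and Section \ref{con} concludes.

\section{The difference scheme and its truncation error}\label{sch}

Let $h=L/M$, $\tau=T/N$, $\Delta\alpha=1/(2J)$, $x_i=ih$ and $t_n=n\tau$. For $0\le l\le2J$ put
\[
\gamma_l=l\Delta\alpha,\qquad\alpha_l=1+\gamma_l,\qquad W_l=c_l\,\Delta\alpha\,\omega(\alpha_l),
\]
where $c_0=c_{2J}=\frac12$ and $c_l=1$ otherwise. Grid functions are vectors in $\R^{M-1}$, with inner product $(v,w)=h\sum_iv_iw_i$ and norm $\|v\|$. We write $u^{n-\frac12}=\frac12(u^n+u^{n-1})$ and $\delta_tu^{n-\frac12}=(u^n-u^{n-1})/\tau$.

The weights of \cite{J} are the coefficients of the absolutely convergent series
\begin{align}
\sum_{k\ge0}\lambda_k^{(\gamma)}z^k&=(1-z)^\gamma\Big(1+\frac\gamma2(1-z)\Big),\qquad|z|\le1,\ 0\le\gamma\le1,\label{gen1}\\
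\sum_{k\in\mathbb Z}\hat g_k^{(\beta)}e^{\ii k\theta}&=|1-e^{\ii\theta}|^\beta,\qquad
\hat g_k^{(\beta)}=\frac{(-1)^k\Gamma(\beta+1)}{\Gamma(\beta/2-k+1)\Gamma(\beta/2+k+1)}.\label{gen2}
\end{align}
Here $\ii=\sqrt{-1}$ and powers are principal values. Formula \eqref{gen1} is the binomial series, and \eqref{gen2} is a classical Fourier expansion \cite{O,CD}. Define
\[
\mu_k=\sum_{l=0}^{2J}W_l\tau^{-\gamma_l}\lambda_k^{(\gamma_l)},\qquad
\D u^n=\sum_{k=0}^{n-1}\mu_k\,\delta_tu^{n-k-\frac12},\qquad
A=Kh^{-\beta}\big(\hat g_{i-j}^{(\beta)}\big)_{i,j=1}^{M-1}.
\]
We study the system
\begin{equation}\label{S}
\D u^n+Au^{n-\frac12}=G^n,\qquad1\le n\le N.
\end{equation}
The scheme \cite[(2.11)--(2.13)]{J} is the case $u^0=0$, $G^n=F^{n-\frac12}$, where $F_i^n=f(x_i,t_n)$. With $U_i^n=u(x_i,t_n)$, its truncation error is
\[
p^n=\D U^n+AU^{n-\frac12}-F^{n-\frac12}.
\]
Throughout, $\varepsilon=\Delta\alpha^2+\tau^2+h^2$, and $C$ denotes constants independent of $J$, $M$ and $N$.

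The next lemma makes the consistency estimate precise. In Section \ref{ana} it is needed only for Theorem \ref{conv}(c). Extend $u$ by zero to $t<0$ and to $x\notin[0,L]$, and consider the condition
\begin{equation}\label{R}
\sup_{0\le x\le L}\|u(x,\cdot)\|_{H^4(-\infty,T)}+\sup_{0\le t\le T}\|u(\cdot,t)\|_{H^{\beta+2}(\R)}<\infty .
\end{equation}
It holds, for instance, if $u\in C^{4,4}_{x,t}([0,L]\times[0,T])$ and, for $0\le j\le3$, $\partial_t^ju$ vanishes at $t=0$ and $\partial_x^ju$ vanishes at $x=0,L$.

\begin{lemma}\label{cons}
If $\omega\in C^2[1,2]$ and \eqref{R} holds, then $\big(\tau\sum_{n=1}^N\|p^n\|^2\big)^{1/2}\le C\varepsilon$.
\end{lemma}

\begin{proof}
Let $r\in H^1(\R)$ and $d>0$. For $jd\le y\le(j+1)d$ we have $|r(jd)|\le|r(y)|+\int_{jd}^{(j+1)d}|r'|$. Squaring, integrating in $y$ and summing in $j$ gives
\begin{equation}\label{samp}
d\sum_j|r(jd)|^2\le2\|r\|_{L^2}^2+2d^2\|r'\|_{L^2}^2\le\frac1\pi\int_\R(1+d|\xi|)^2|\hat r(\xi)|^2d\xi ,
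\end{equation}
where $\hat r(\xi)=\int r(y)e^{-\ii\xi y}dy$. By \eqref{pde}, $p^n$ is the sum of a temporal and a spatial residual. On the zero extension, the Caputo and Riesz derivatives are the Fourier multipliers $(\ii\xi)^\alpha$ and $-|\xi|^\beta$ \cite{SKM}.

\emph{Time.} Continue $\psi=u(x_i,\cdot)$ beyond $T$ to a compactly supported function with $\|\psi\|_{H^4(\R)}\le C$. This changes nothing for $t\le T$. Put $s=\ii\xi\tau$ and $w=1-e^{-s}$. Since $\psi=0$ for $t\le0$, the sum defining $\D$ may run over all $k\ge0$. By \eqref{gen1} the temporal residual is $r(t_n)$, where $\hat r=\rho\hat\psi$ and
\[
\rho=\sum_l\frac{W_l}{\tau^{\alpha_l}}\Big[w^{\alpha_l}\Big(1+\frac{\gamma_l}2w\Big)-s^{\alpha_l}\frac{1+e^{-s}}2\Big]
+\frac{1+e^{-s}}2\Big[\sum_lW_l(\ii\xi)^{\alpha_l}-\int_1^2\omega(\alpha)(\ii\xi)^\alpha d\alpha\Big].
\]
Both terms in the first bracket are $s^{\alpha_l}(1-s/2+O(s^2))$ for $|s|\le1$ and $O(|s|^{\alpha_l})$ for $|s|\ge1$, uniformly in $l$. The second bracket is a trapezoid error, so it is at most $\Delta\alpha^2\max_\alpha|\partial_\alpha^2(\omega(\alpha)(\ii\xi)^\alpha)|\le C\Delta\alpha^2(1+|\xi|)^3$. Hence
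\[
(1+\tau|\xi|)|\rho|\le C(\tau^2+\Delta\alpha^2)(1+|\xi|)^4 .
\]
Now \eqref{samp} gives $\tau\sum_n|r(t_n)|^2\le C(\tau^2+\Delta\alpha^2)^2$ for each $i$.

\emph{Space.} Let $\psi=u(\cdot,t_n)$. By \eqref{gen2} the spatial residual at this time level is $r(x_i)$, where $\hat r=\rho\hat\psi$ and $\rho=K(|\frac2h\sin\frac{\xi h}2|^\beta-|\xi|^\beta)$. As $|\rho|\le K|\xi|^\beta\min\{1,h^2\xi^2\}$, we have $(1+h|\xi|)|\rho|\le2Kh^2|\xi|^{\beta+2}$. Now \eqref{samp} gives $h\sum_i|r(x_i)|^2\le Ch^4$ for each $n$. Adding the two contributions proves the lemma.
\end{proof}

\section{Solvability, stability and convergence analysis}\label{ana}

For $v\in\R^m$ and $\sigma\ge0$, let $|v|$ be the Euclidean norm and set
\[
\tilde v(\theta)=\sum_{j=1}^mv_je^{\ii j\theta},\qquad
Q_\sigma(v)=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{\ii\theta}|^\sigma|\tilde v(\theta)|^2d\theta .
\]

\begin{lemma}\label{LY}
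For $v\in\R^m$ and $\sigma\ge0$, we have $Q_\sigma(v)\ge\dfrac{(2/m)^\sigma}{1+\sigma}|v|^2$.
\end{lemma}

\begin{proof}
Put $b=(2/m)^\sigma$. We have $|1-e^{\ii\theta}|\ge|2\theta/\pi|$, and $|2\theta/\pi|^\sigma-b$ can be negative only for $|\theta|<\pi/m$. By Parseval's identity and the Cauchy--Schwarz bound $|\tilde v|^2\le m|v|^2$,
\[
Q_\sigma(v)-b|v|^2\ge\frac{m|v|^2}{2\pi}\int_{-\pi/m}^{\pi/m}\big(|2\theta/\pi|^\sigma-b\big)d\theta=\Big(\frac b{1+\sigma}-b\Big)|v|^2.\qedhere
\]
\end{proof}

By \eqref{gen2}, $A$ is symmetric and $\|v\|_A^2:=(Av,v)=Kh^{1-\beta}Q_\beta(v)$. Since $2^\beta\ge1+\beta$ and $|1-e^{\ii\theta}|\le|\theta|$, it follows that
\begin{equation}\label{A}
a\|v\|^2\le\|v\|_A^2\le K|v|_{H^{\beta/2}}^2,\qquad a=K/L^\beta .
\end{equation}
Here $|v|_{H^{\beta/2}}^2=\frac h{2\pi}\int_{-\pi}^\pi|\theta/h|^\beta|\tilde v|^2d\theta$ is the usual discrete Sobolev seminorm.

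\begin{lemma}\label{pos}
For $v\in\R^m$ and $0\le\gamma\le1$, we have $\displaystyle\sum_{n=1}^m\sum_{k=0}^{n-1}\lambda_k^{(\gamma)}v_{n-k}v_n\ge(1-\gamma)Q_\gamma(v)$.
\end{lemma}

\begin{proof}
Write $w=1-e^{\ii\theta}=2\cos\varphi\,e^{\ii\varphi}$ with $|\varphi|\le\pi/2$. By \eqref{gen1} and Parseval's identity, the left side equals $\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}(w^\gamma+\frac\gamma2w^{\gamma+1})\,|\tilde v|^2d\theta$. Moreover,
\[
\operatorname{Re}\Big(w^\gamma+\frac\gamma2w^{\gamma+1}\Big)\ge\operatorname{Re}w^\gamma-\frac\gamma2|w|^{\gamma+1}
=|w|^\gamma(\cos\gamma\varphi-\gamma\cos\varphi)\ge(1-\gamma)|w|^\gamma,
\]
because the cosine is concave on $[-\pi/2,\pi/2]$.
\end{proof}

\begin{lemma}\label{energy}
Let $\kappa=\sum_lW_l\frac{1-\gamma_l}{1+\gamma_l}(2/T)^{\gamma_l}\ge0$. Every solution of \eqref{S} satisfies, for $1\le m\le N$,
\[
\kappa\tau\sum_{n=1}^m\|\delta_tu^{n-\frac12}\|^2+\frac12\|u^m\|_A^2\le\frac12\|u^0\|_A^2+\tau\sum_{n=1}^m(G^n,\delta_tu^{n-\frac12}).
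\]
\end{lemma}

\begin{proof}
Take the inner product of \eqref{S} with $\tau\delta_tu^{n-\frac12}$ and sum over $n\le m$. The terms containing $A$ telescope. For the terms containing $\D$, apply Lemmas \ref{pos} and \ref{LY} to each $\gamma_l$ at each grid point, and use $m\tau\le T$.
\end{proof}

\subsection{Solvability}

\begin{theorem}\label{solv}
For every $\omega\ge0$, the system \eqref{S} has a unique solution for any $u^0$ and $G$.
\end{theorem}

\begin{proof}
The matrix multiplying $u^n$ is $\frac{\mu_0}\tau I+\frac12A$. It is positive definite by \eqref{A}, since $\lambda_0^{(\gamma)}=1+\gamma/2$ gives $\mu_0\ge0$.
\end{proof}

\subsection{Stability}

\begin{theorem}\label{stab}
For every $\omega\ge0$ and $1\le m\le N$, the solution of \eqref{S} satisfies
\begin{equation}\label{st1}
\sqrt a\,\|u^m\|\le\|u^m\|_A\le\|u^0\|_A+\frac2{\sqrt a}\Big(\|G^1\|+\tau\sum_{n=1}^{m-1}\|\delta_tG^{n+\frac12}\|\Big).
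\end{equation}
Consequently,
\begin{equation}\label{st2}
\|u^m\|^2\le(1+T)\bigg[3L^\beta|u^0|_{H^{\beta/2}}^2+\Big(\frac{2L^\beta}K\Big)^2\Big(2\|G^1\|^2+\tau\sum_{n=1}^{m-1}\|\delta_tG^{n+\frac12}\|^2\Big)\bigg].
\end{equation}
\end{theorem}

\begin{proof}
If $G=0$, Lemma \ref{energy} gives $\|u^m\|_A\le\|u^0\|_A$.

Next let $u^0=0$, and let $G$ be a step: $G^n=0$ for $n<j$ and $G^n=g$ for $n\ge j$. Then $u^n=0$ for $n<j$. Since $\D$ involves only increments, $y^k=u^{k+j-1}-A^{-1}g$ solves \eqref{S} with zero source and $y^0=-A^{-1}g$. The first case and \eqref{A} give
\[
\|u^m\|_A\le2\|A^{-1}g\|_A\le2\|g\|/\sqrt a .
\]

A general source is the sum over $j$ of the steps with $g=G^j-G^{j-1}$, where $G^0=0$. Only the steps with $j\le m$ affect $u^m$, so linearity gives \eqref{st1}. For \eqref{st2}, use \eqref{A}, the Cauchy--Schwarz inequality in $n$, and
\[
(X+Y+\sqrt TZ)^2\le\big(\tfrac13+\tfrac12+T\big)(3X^2+2Y^2+Z^2).\qedhere
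\]
\end{proof}

The estimate of \cite[Theorem 3.2]{J} is \eqref{st2} with $1+T$ replaced by $e^T$, with $2\|G^1\|^2$ replaced by $\|G^1\|^2+\max_{n\le m}\|G^n\|^2$, and with $L^\beta$ replaced by $L^\beta/c_*^{(\beta)}$, where
\[
c_*^{(\beta)}=\frac2{e^2}\cdot\frac{(4-\beta)(2-\beta)}{(6+\beta)(4+\beta)(2+\beta)}\cdot\hat g_0^{(\beta)}\cdot\Big(3+\frac\beta2\Big)^{\beta+1}
\le\frac2{e^2}\cdot\frac1{35}\cdot2\cdot64<1 .
\]
(The bound $\hat g_0^{(\beta)}\le2^{\beta/2}$ follows from \eqref{gen2} and Jensen's inequality.) Each replacement enlarges the right side, so \eqref{st2} implies that theorem.

\subsection{Convergence}

The proof of \cite[Theorem 3.3]{J} rests on the two bounds
\begin{equation}\label{tr}
|p_i^n|\le C_0\varepsilon,\qquad|\delta_tp_i^{n-\frac12}|\le C_0\varepsilon,
\end{equation}
which are (3.7) and (3.8) there.

\begin{theorem}\label{conv}
Let $u$ solve \eqref{pde}--\eqref{ibc}, let $u^n$ be the numerical solution, and put $e^n=U^n-u^n$. The following hold for $1\le m\le N$.
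\begin{itemize}
\item[(a)] If $\omega\ge0$ and \eqref{tr} holds, then
\[
\|e^m\|\le\frac{2L^\beta}K(1+T)\sqrt L\,C_0(\Delta\alpha^2+\tau^2+h^2).
\]
\item[(b)] If $\omega\ge\omega_0>0$ and $\kappa_0=\frac{\omega_0}4\min\{1,2/T\}$, then
\[
\|e^m\|\le\frac{\sqrt T}{\kappa_0}\Big(\tau\sum_{n=1}^m\|p^n\|^2\Big)^{1/2}.
\]
In particular, the first bound in \eqref{tr} alone gives $\|e^m\|\le T\sqrt L\,C_0\varepsilon/\kappa_0$.
\item[(c)] If $\omega\in C^2[1,2]$ is positive and \eqref{R} holds, then $\|e^m\|\le C(\Delta\alpha^2+\tau^2+h^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
The error solves \eqref{S} with $e^0=0$ and $G^n=p^n$, so (a) is immediate from \eqref{st1}.

For (b), the trapezoid rule integrates $1-\gamma$ exactly, which gives $\kappa\ge\kappa_0$. Put $V^2=\tau\sum_{n\le m}\|\delta_te^{n-\frac12}\|^2$ and $P^2=\tau\sum_{n\le m}\|p^n\|^2$. Lemma \ref{energy} gives $\kappa_0V^2\le PV$. Hence
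\[
\|e^m\|\le\tau\sum_{n=1}^m\|\delta_te^{n-\frac12}\|\le\sqrt T\,V\le\sqrt T\,P/\kappa_0 .
\]
Part (c) follows from (b) and Lemma \ref{cons}.
\end{proof}

Since $1+T\le\sqrt{e^T(2+T)}$ and $c_*^{(\beta)}<1$, part (a) implies the estimate of \cite[Theorem 3.3]{J},
\[
\|e^m\|\le\frac{2L^\beta}{Kc_*^{(\beta)}}\sqrt{e^TL(2+T)}\,C_0(\Delta\alpha^2+\tau^2+h^2).
\]
If $\omega\ge0$ is continuous and not identically zero, then $\kappa$ has a positive limit as $J\to\infty$. Thus positivity of $\omega$ can be weakened to this condition in (b) and (c), for all sufficiently large $J$ and with another constant $\kappa_0$.

\section{2D problem}\label{2d}

On $(0,L_1)\times(0,L_2)$, replace the Riesz term in \eqref{pde} by $K_1\partial^{\beta_1}u/\partial|x|^{\beta_1}+K_2\partial^{\beta_2}u/\partial|y|^{\beta_2}$, with $K_1,K_2>0$ and $1<\beta_1,\beta_2\le2$. The scheme \cite[(6.11)--(6.13)]{J} is \eqref{S} with $A=I\otimes A_1+A_2\otimes I$, where $A_1$ and $A_2$ are the 1D matrices. The inner product now carries the factor $h_1h_2$.

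\begin{theorem}
For every $\omega\ge0$, the 2D scheme is uniquely solvable and satisfies \eqref{st1} with $a=K_1L_1^{-\beta_1}+K_2L_2^{-\beta_2}$. Suppose in addition that $\omega\in C^2[1,2]$ is positive, and that the zero extension of $u$ is bounded in $H^4(-\infty,T)$ in $t$, in $H^{\beta_1+2}(\R)$ in $x$ and in $H^{\beta_2+2}(\R)$ in $y$, uniformly in the other variables. Then $\|e^m\|\le C(\Delta\alpha^2+\tau^2+h_1^2+h_2^2)$ for $1\le m\le N$.
\end{theorem}

\begin{proof}
The proofs of Lemma \ref{energy}, Theorem \ref{solv}, \eqref{st1} and Theorem \ref{conv}(b) use only that $A$ is symmetric and $A\ge aI$. This follows from \eqref{A} for $A_1$ and $A_2$. The proof of Lemma \ref{cons} applies along each grid line.
\end{proof}

\section{Examples}\label{ex}

Loss of order for solutions with a nonsmooth zero extension is a known phenomenon, both in time \cite{JLZ,ZZK} and in space \cite{HC}. We verify it for the present scheme, to show that $u\in C^{5,3}$ is not a sufficient hypothesis. Nothing above depends on this section. In both examples $\omega\equiv1$, $K=L=T=1$ and $M=N=2J\to\infty$. Thus $\Delta\alpha=\tau=h$, and $\|A\|\le(2/h)^\beta$ by \eqref{gen2}. The source $f$ is defined by \eqref{pde}.

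\begin{example}
Let $1<\beta<2$ and $u=t^2\phi(x)$, with $0\ne\phi\in C_c^\infty(0,1)$. Then
\[
f=\phi(x)\int_1^2\frac{2t^{2-\alpha}}{\Gamma(3-\alpha)}d\alpha-t^2\frac{\partial^\beta\phi}{\partial|x|^\beta}
\]
is continuous, and $F^0=0$. Put $\ell=\log(1/\tau)$. The measure $\ell\tau^{2-\alpha}d\alpha$ on $[1,2]$ tends to the unit mass at $\alpha=2$. So does its trapezoid discretization, because $\ell\Delta\alpha\to0$. Hence, for fixed $k\ge0$ and $n\ge1$,
\[
\ell\tau\mu_k\to\lambda_k^{(1)},\qquad\|\ell F^n-2\phi\|\to0,\qquad\ell\tau^2\|A\|\to0 ,
\]
where $(\lambda_k^{(1)})=(\frac32,-2,\frac12,0,\dots)$. Multiply \eqref{S} by $\ell$ and argue by induction on $n$. This gives $\|\tau^{-2}(u^n-u^{n-1})-v_n\phi\|\to0$, where $v_{-1}=v_0=0$ and
\[
\tfrac32v_n-2v_{n-1}+\tfrac12v_{n-2}=\begin{cases}1,&n=1,\\2,&n\ge2.\end{cases}
\]
The solution is $v_n=2n-2+2\cdot3^{-n}$, while the exact increments are $(2n-1)\tau^2\phi$. Therefore
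\[
\|e^n\|/\tau^2\to(n-1+3^{-n})\|\phi\|_{L^2}
\]
for each fixed $n$. Since $n$ is arbitrary, no bound $\max_n\|e^n\|\le C\varepsilon$ holds, although $u\in C^\infty([0,1]^2)$.
\end{example}

\begin{example}
Let $\beta=7/4$ and $u=t^4\phi(x)$, with $\phi=x(1-x)$. Here ${}^C_0D_t^\alpha u$ is also smooth in $\alpha$, as supposed in \cite[Section 2]{J}. Assume that $\max_n\|e^n\|=O(h^2)$. Since $\sum_k|\mu_k|=O(1/\tau)$, the error equation gives $\|p^N\|=O(1)$. The temporal residual is bounded by the first half of the proof of Lemma \ref{cons}. Hence $\|A\phi+\partial^\beta\phi/\partial|x|^\beta\|=O(1)$, and the first entry of this vector is $O(h^{-1/2})$.

On the other hand, the zero extension of $\phi$ has second derivative $\delta_0+\delta_1-2\chi_{[0,1]}$, so
\[
h^{\beta-1}\frac{\partial^\beta\phi}{\partial|x|^\beta}(h)\to c_\beta .
\]
Let $b_k=\hat g_k^{(\beta-2)}$ be given by the gamma function formula in \eqref{gen2}. Then $\hat g_k^{(\beta)}=2b_k-b_{k-1}-b_{k+1}$, $b_k=O(k^{1-\beta})$ and $b_{k+1}/b_k=1+O(1/k)$. Dominated convergence, telescoping and the reflection formula give
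\[
h^{\beta-1}(A\phi)_1\to\sum_{k\ge0}(k+1)\hat g_k^{(\beta)}=-b_1=-c_\beta\frac{\Gamma(2-\beta/2)}{\Gamma(1+\beta/2)} .
\]
As $\Gamma(9/8)=0.941\ldots$ and $\Gamma(15/8)=0.953\ldots$, the two limits do not cancel. The first entry is therefore of exact order $h^{-3/4}$, a contradiction.
\end{example}

Thus some condition beyond $C^{5,3}$ is needed both at $t=0$ and at the boundary. We do not claim that \eqref{R} is the weakest such condition.

\section{Conclusion}\label{con}

Two short Fourier estimates give one energy inequality for the scheme of \cite{J}. For every nonnegative weight function, superposition turns it into the stability theorem and, under \eqref{tr}, into the error estimate, both with improved constants. For a positive $C^2$ weight function and a solution satisfying \eqref{R}, the same inequality gives second-order convergence in time, space and distributed order, with no bound on the time difference of the truncation error.

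\end{document}
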